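# Second Order Asymptotic Cones and a Sharp Integral Test for the BFGS Method on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We use asymptotic analysis to determine how far the boundedness of sublevel sets can be relaxed in Powell's convergence theorem for the BFGS method. The objective is convex with Lipschitz gradient, the steps satisfy the Wolfe conditions with Armijo constant at most $1/2$, and the initial point and matrix are arbitrary. We prove that the values converge to the infimum whenever an explicit integral attached to a sublevel set diverges. As a growth condition, this test is best possible in every dimension $n\ge2$. For a planar set that has an axis of symmetry, or whose barrier cone misses at most one boundary ray, the test is necessary and sufficient for convergence on all functions with homothetically equivalent sublevel sets. Finally, in every dimension, the first and second order asymptotic cones of a sublevel set $K$ guarantee convergence if and only if $K^{\infty2}[u]=K^\infty+\mathbb Ru$ for all $u\in K^\infty$.

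**Keywords** Asymptotic cones · Second order asymptotic cones · Unbounded sublevel sets · Minimizing sequences · BFGS method

**Mathematics Subject Classification** 90C25 · 90C30 · 90C53

## 1 Introduction

A main task of asymptotic analysis is to replace compactness assumptions by conditions at infinity. Flores-Bazán, Hadjisavvas, Lara and Montenegro [1] used first and second order asymptotic objects to characterize when a quasiconvex function has a nonempty compact set of minimizers, a property they wanted for its algorithmic use. They also showed that a convex function may behave well along every line and badly along a parabola. They closed by noting that the phenomenon behind the second order asymptotic cone was still to be understood.

We show that this cone answers exactly a question about algorithms: which conditions at infinity can replace compactness in the convergence theory of the BFGS method? Powell [2] proved that the method, with Wolfe steps, minimizes a $C^2$ convex function whose sublevel sets are bounded. If only the gradient is Lipschitz and the function is bounded from below, his argument still gives $\liminf\|\nabla f(x_k)\|=0$. However, a stationary sequence of a convex function need not be minimizing; see [3,4].

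Examples of failure of the method are given in [5,6,7], where the gradients stay away from zero, and in [8] for nonsmooth convex functions. The smooth convex examples for descent methods in [9] concern the convergence of the iterates. Our aim is to locate the boundary between success and failure in terms of the geometry of a sublevel set $K$.

Section 2 recalls the second order asymptotic cone and fixes the setting: convex functions with Lipschitz gradient, Wolfe steps with Armijo constant at most $1/2$, and arbitrary initial data. It also introduces $R_K(h)$, the least norm of a point at which $K$ has a supporting hyperplane at signed distance at least $h$ from the origin. Section 3 constructs BFGS iterations that escape to infinity along a prescribed profile.

Section 4 contains the main results. In every dimension, the method is minimizing if
$$\int_1^{+\infty}\frac{\log R_K(h)}{h^3}\,dh=+\infty$$
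(Theorem 4.1). For planar sets that are symmetric about a line, or whose barrier cone misses at most one boundary ray, convergence of this integral implies failure on a function with equivalent sublevel sets (Theorem 4.2). Hence no weaker lower bound on $R_K$ suffices in any dimension $n\ge2$ (Corollary 4.1). Lastly, in every dimension, the method succeeds on all functions whose sublevel sets have the same first and second order asymptotic cones as $K$ if and only if $K^{\infty2}[u]=K^\infty+\mathbb Ru$ for all $u\in K^\infty$ (Theorem 4.3). In all our negative results the minimum is attained, every stepsize equals one, and the strong Wolfe conditions hold.

## 2 Preliminaries and Basic Notions

We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$, $P^\circ$ for the polar of a cone $P$, and $S_\lambda(f):=\{x: f(x)\le\lambda\}$. The support function of a set $K$ is $\sigma_K$, and its barrier cone is $b(K):=\operatorname{dom}\sigma_K$. A *body* is a closed convex set with nonempty interior. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the running indices and variables, and $a\asymp b$ means $a\lesssim b\lesssim a$. Standard facts of convex analysis are taken from [10].

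### 2.1 Asymptotic Cones and Distant Supporting Hyperplanes

The asymptotic cone of a nonempty convex set $K$ is $K^\infty=b(K)^\circ$. Its second order counterpart was introduced in [11] and developed in [12,1].

**Definition 2.1** Given $u\in K^\infty$, the second order asymptotic cone $K^{\infty2}[u]$ consists of all limits of sequences $x_k/s_k-t_ku$ with $x_k\in K$ and $s_k,t_k\to+\infty$.

**Proposition 2.1** *If $K$ is a body and $u\in K^\infty$, then*
$$K^{\infty2}[u]=(b(K)\cap u^\perp)^\circ\supseteq K^\infty+\mathbb Ru .$$

*Proof* The last inclusion is clear, and every $p\in b(K)\cap u^\perp$ is nonpositive on $K^{\infty2}[u]$. Conversely, $b(K)\cap u^\perp=b(K+\mathbb Ru)$. So any $v$ in its polar is a limit of vectors $(x_k+\beta_ku)/s_k$ with $x_k\in K$ and $s_k\to+\infty$. Choose $t_k\to+\infty$ with $\beta_k+s_kt_k\ge0$. Then $x_k':=x_k+(\beta_k+s_kt_k)u\in K$ and $x_k'/s_k-t_ku\to v$. □

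Thus the second order cones are as small as possible exactly when
$$K^{\infty2}[u]=K^\infty+\mathbb Ru,\qquad\forall\,u\in K^\infty. \tag{1}$$

**Proposition 2.2** *If a body $K$ satisfies (1), then $b(K)$ is polyhedral and $\sigma_K$ is bounded from above on $b(K)\cap\mathbb B$.*

*Proof* We first recall why a closed convex cone $C$ is polyhedral if $C_u:=C+\mathbb Ru$ is closed for all $u\in C$ (compare [13]). We use induction on $n$. If $C$ contains a line, we pass to the quotient. Otherwise, let $u\in C$ be a unit vector. The cone $C_u$ has the same property as $C$, because $C_u+\mathbb Rc=C_{u+c}$ for $c\in C$. It contains a line, so it is polyhedral.

Since $C_u=\mathbb R_+(C-u)$, a small multiple of the polytope $C_u\cap[-1,1]^n$ lies in $C-u$. Hence $C$ coincides with $u+C_u$ near $u$, and no extreme ray of $C$ other than $\mathbb R_+u$ passes near $u$. By compactness, $C$ has finitely many extreme rays.

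By (1) and Proposition 2.1, this applies to $K^\infty$. Therefore $P:=\operatorname{cl}b(K)$ is polyhedral, and each face $F$ of $P$ equals $P\cap u^\perp$ for some $u\in K^\infty$. Taking polars in (1) gives $\operatorname{cl}(b(K)\cap u^\perp)=F$, so $\operatorname{ri}F\subseteq b(K)$. Thus $b(K)=P$. The bound follows because $\sigma_K$ is sublinear and $P$ is a finite union of simplicial cones. □

We also need a finer description of a body at infinity.

**Definition 2.2** Two bodies are *equivalent* if each is contained in a translate of a positive multiple of the other. A convex function $f:\mathbb R^n\to\mathbb R$ is *of type $K$* if the sets $S_\lambda(f)$, $\lambda>\inf f$, are equivalent to $K$.

It suffices to check one level. Indeed, if $f(z)<\lambda<\mu$, then
$$S_\lambda(f)\subseteq S_\mu(f)\subseteq z+\frac{\mu-f(z)}{\lambda-f(z)}\,(S_\lambda(f)-z).$$
Equivalent bodies have the same barrier cone, and hence the same first and second order asymptotic cones.

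**Definition 2.3** For a body $K$ and $h>0$, set
$$R_K(h):=\inf\{\|x\|:\ x\in K,\ \langle p,x\rangle=\sigma_K(p)\ge h\ \text{ for some }\|p\|=1\},$$
with $\inf\emptyset=+\infty$, and
$$I(K):=\int_1^{+\infty}\frac{\log R_K(h)}{h^3}\,dh\in\ ]0,+\infty].$$

The function $R_K$ is nondecreasing and $R_K(h)\ge h$. Moreover, $R_{tK}(th)=tR_K(h)$ and $R_{K+z}(h)\le R_K(h+\|z\|)+\|z\|$. So translations and dilations do not affect the finiteness of $I(K)$. By the next lemma, neither does the passage to an equivalent body.

**Lemma 2.1** *If $K,K'$ are bodies with $0\in K\subseteq K'\subseteq AK$, where $A>0$, then $R_K(h/(2A))\le4R_{K'}(h)$ for all $h>0$.*

*Proof* Let $x'\in K'$ and $\|p\|=1$ satisfy $\eta:=\langle p,x'\rangle=\sigma_{K'}(p)\ge h$. Let $q$ minimize the lsc coercive function $\sigma_K+4\|x'\|\,\|\cdot-p\|$. Since $\sigma_K\ge0$,
$$4\|x'\|\,\|q-p\|\le\sigma_K(p)\le\eta\le\|x'\|.$$
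Hence $\|q\|\le5/4$ and $A\sigma_K(q)\ge\langle q,x'\rangle\ge3\eta/4$. The optimality condition gives $x\in\partial\sigma_K(q)$ with $\|x\|\le4\|x'\|$. Thus $x\in K$ and $\langle q,x\rangle=\sigma_K(q)\ge\|q\|h/(2A)$. □

### 2.2 BFGS Sequences and Orbits

Let $\mathcal F$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient. Throughout, we fix $0<c_1\le1/2$ and $c_1<c_2<1$.

Given any $x_0$ and any symmetric positive definite $H_0$, the BFGS method sets
$$g_k=\nabla f(x_k),\quad s_k=-\alpha_kH_kg_k,\quad x_{k+1}=x_k+s_k,\quad y_k=g_{k+1}-g_k,$$
and updates $B_k=H_k^{-1}$ by
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle}. \tag{2}$$
With $d_k:=-\langle g_k,s_k\rangle$, the stepsize $\alpha_k>0$ must satisfy the Wolfe conditions
$$f(x_k)-f(x_{k+1})\ge c_1d_k,\qquad \langle g_{k+1},s_k\rangle\ge-c_2d_k. \tag{3}$$
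The strong Wolfe conditions require in addition $|\langle g_{k+1},s_k\rangle|\le c_2d_k$. It is well known [2,14] that (2) preserves positive definiteness when $\langle y_k,s_k\rangle>0$, and that
$$H_{k+1}y_k=s_k,\qquad \det B_{k+1}=\frac{\langle y_k,s_k\rangle}{\alpha_kd_k}\det B_k. \tag{4}$$

**Definition 2.4** The method *fails* on $f\in\mathcal F$ if it admits an infinite sequence as above with $\lim f(x_k)>\inf f$. Otherwise it *succeeds* on $f$. It *fails with unit steps* if $f$ attains its minimum and there is such a sequence with all $\alpha_k=1$ that satisfies the strong Wolfe conditions.

As in [5,6], we shall construct the iteration first and the function afterwards. An *orbit* is a sequence $(g_k,H_k)$, with $g_k\neq0$ and $H_k$ symmetric positive definite, that satisfies (2) with $s_k=-H_kg_k$ and $\langle y_k,s_k\rangle>0$. If $M$ is invertible and $\gamma>0$, then
$$(g_k,H_k)\mapsto(\gamma M^{-T}g_k,\ \gamma^{-1}MH_kM^T) \tag{5}$$
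maps orbits to orbits, and the new steps are $Ms_k$. Given points with $x_{k+1}=x_k+s_k$ and numbers $f_k$, put
$$\Gamma_{kj}:=f_j-f_k-\langle g_k,x_j-x_k\rangle .$$
The next result is a form of smooth convex interpolation (see [15]) with control of a sublevel set.

**Proposition 2.3** *Consider an orbit, points $x_k$ as above, and numbers $f_k\downarrow0$ such that*

(*a*) *$f_k-f_{k+1}\ge d_k/2$ and $|\langle g_{k+1},s_k\rangle|\le c_2d_k$;*

(*b*) *$\Gamma_{kj}\gtrsim\|g_k-g_j\|^2$;*

(*c*) *$g_k\to0$ and $\liminf\langle g_k,x_k\rangle>0$.*

*Let $D$ be a body containing $0$ and all the balls $x_k+\mathbb B$, and let $G$ be the compact set $\operatorname{conv}\{0,g_0,g_1,\dots\}$. Then the method fails with unit steps on some $f\in\mathcal F$ such that $\min f<0$ and, for some $a,C>0$,*
$$D\cap\{\sigma_G\le a\}\subseteq S_0(f)\subseteq D+C\mathbb B. \tag{6}$$

*Proof* After discarding finitely many indices, $f_k-\langle g_k,x_k\rangle\le-2a$ for some $a>0$. Take $\eta>0$ with $\Gamma_{kj}\ge\frac\eta2\|g_k-g_j\|^2$, $\eta\|g_k\|\le1$ and $\frac\eta2\|g_k\|^2\le a$ for all $k,j$. Define
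$$\phi(x):=\max\Big\{\operatorname{dist}(x,D)-a,\ \sup_k\big(f_k+\langle g_k,x-x_k\rangle+\tfrac\eta2\|g_k\|^2\big)\Big\},$$
and let $f(x):=\min_z\{\phi(z)+\|x-z\|^2/(2\eta)\}$. Then $f\in\mathcal F$ and $\min f=\min\phi=\phi(0)=-a$. The inequalities $\operatorname{dist}(\cdot,D)-a-\eta/2\le f\le\phi$ give (6).

At $z_j:=x_j-\eta g_j\in D$, the $k$-th affine function has the value
$$f_j-\tfrac\eta2\|g_j\|^2-\Gamma_{kj}+\tfrac\eta2\|g_k-g_j\|^2 .$$
This is largest for $k=j$, where it is at least $-a$. Hence $g_j\in\partial\phi(z_j)$, which gives $\nabla f(x_j)=g_j$ and $f(x_j)=f_j$. By (*a*), the $x_j$ form a BFGS sequence with unit steps satisfying the strong Wolfe conditions, and $f(x_j)\to0>-a$. □

## 3 Escaping Orbits in the Plane

### 3.1 An Orbit that is Periodic up to a Shear

We describe a planar pair $(g,H)$ by a slope $\theta$ and a *state* $(r,\delta,l,\Delta)$, where $r,\Delta,l\delta>0$, through
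$$g=r(-\theta,1),\qquad s=-Hg=l(1,\theta-\delta),\qquad\det H=\Delta .$$
Here $d=-\langle g,s\rangle=rl\delta$. These data determine $H$: if $s^\perp$ denotes $s$ rotated by a right angle, then
$$H^{-1}=\big(gg^T+\Delta^{-1}s^\perp(s^\perp)^T\big)/d. \tag{7}$$

Given *controls* $q>0$ and $\beta<1$, we define the next gradient by
$$r^+=qr,\qquad \theta^+=\theta-(1-\beta/q)\delta .$$
Then $\langle g^+,s\rangle=-\beta d$, and (4) gives $\Delta^+=\Delta/(1-\beta)$.

Suppose $\beta=0$ and $q\ne1$. From $H^+y=s$ and $H^+g^+=-s^+$ we obtain $\langle y,s^+\rangle=0$ and $\det[s,s^+]=\Delta\det[g,g^+]$, that is,
$$r^+=qr,\qquad\delta^+=\frac{\delta}{q-1},\qquad\frac{l^+}{r^+}=\Delta(q-1)\frac rl,\qquad\Delta^+=\Delta. \tag{8}$$
By (5), for all controls the transition of states is independent of $\theta$. It also commutes with the scalings
$$(r,\delta,l,\Delta)\mapsto(a_1r,\ a_2\delta,\ a_3l,\ a_3^2\Delta/a_1^2),\qquad a_1,a_2,a_3>0, \tag{9}$$
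which correspond to $M=a_3\operatorname{diag}(1,a_2)$ and $\gamma=a_1a_2a_3$.

Let $\kappa:=(13+\sqrt{313})/6=5.115301\ldots$, so that $3(\kappa-4)(\kappa+1)=4\kappa$. The following 3-periodic sequences solve (8) with $\Delta=1$. The last column prescribes the decreases $f_k-f_{k+1}$.

| $k \bmod 3$ | $\bar r_k$ | $\bar\delta_k$ | $\bar l_k$ | $\bar q_k$ | $\bar e_k$ |
|---|---|---|---|---|---|
| 0 | $4$ | $1$ | $\kappa$ | $3/4$ | $13$ |
| 1 | $3$ | $-4$ | $-3/\kappa$ | $1-4/\kappa$ | $6$ |
| 2 | $4/(1+\kappa)$ | $\kappa$ | $16/(1+\kappa)$ | $1+\kappa$ | $7$ |

The sums of $\bar\delta_k$ and $\bar l_k$ over a period are $\Theta=2.115\ldots$ and $\Lambda=7.145\ldots$, respectively. Also, $\bar e_k>0.6\,\bar r_k\bar l_k\bar\delta_k$.

**Lemma 3.1** *The quantities $\bar\Gamma_{kj}$ of this orbit are positive for all $j\ne k$.*

*Proof* For any orbit written in the above coordinates, $\Gamma_{kk}=0$ and
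$$\Gamma_{k,i+1}-\Gamma_{ki}=r_kl_i(\theta_k-\theta_i+\delta_i)-(f_i-f_{i+1}). \tag{10}$$
This gives the following values of $\bar\Gamma_{kj}$, rounded to one decimal.

| $j-k$ | −5 | −4 | −3 | −2 | −1 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|---|---|---|---|
| $k\equiv0$ | 55.0 | 66.0 | 36.8 | 1.0 | 7.0 | 7.5 | 8.5 | 23.6 | 74.4 | 70.5 |
| $k\equiv1$ | 100.0 | 68.6 | 23.1 | 27.8 | 13.0 | 1.0 | 2.8 | 22.3 | 19.6 | 37.9 |
| $k\equiv2$ | 19.4 | 12.7 | 7.5 | 5.6 | 6.0 | 1.8 | 9.2 | 2.4 | 7.8 | 22.3 |

All entries are positive, and $\bar\Gamma_{k,k\pm(m+3)}>\bar\Gamma_{k,k\pm m}$ for $m=0,1,2$. By (10),
$$\bar\Gamma_{k,j+3}-2\bar\Gamma_{kj}+\bar\Gamma_{k,j-3}=\bar r_k\Lambda\Theta>0 .$$
So the values keep increasing outwards along each residue class of $j$. □

**Lemma 3.2** *Start from $\bar\xi:=(4,1,\kappa,1)$ and apply the controls $(q_0,0)$, $(q_1,0)$, $(q_2,\beta)$. The map sending $(q_0,q_1,q_2,\beta)$ to the final state is a diffeomorphism from a neighbourhood of $(\bar q_0,\bar q_1,\bar q_2,0)$ onto a neighbourhood of $\bar\xi$.*

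*Proof* The map is smooth near that point, and $\Delta_3=1/(1-\beta)$. For $\beta=0$, (8) gives
$$r_3=4q_0q_1q_2,\qquad\delta_3=\prod_{i=0}^2\frac1{q_i-1},\qquad\frac{l_3}{r_3}=\frac4\kappa\,\frac{(q_0-1)(q_2-1)}{q_1-1}.$$
The Jacobian of their logarithms with respect to the variables $\log|q_i-1|$ has rows $(1-1/q_i)_i$, $(-1,-1,-1)$ and $(1,-1,1)$. Its determinant is $2(1/\bar q_0-1/\bar q_2)\neq0$. □

### 3.2 Orbits with a Prescribed Profile

**Definition 3.1** A *profile* is a triple $(\rho,\tau,\chi)$ of positive locally Lipschitz functions on an interval $]0,t_0]$ such that

(*i*) $\rho$ is nondecreasing, $\rho(0+)=0$, and $\tau(t)\le t$;

(*ii*) $\tau\cdot(|\rho'|/\rho+|\tau'|/\tau+|\chi'|/\chi)$ is essentially bounded;

(*iii*) $\int_0^{t_0}\rho\chi<+\infty$ and $\liminf_{t\downarrow0}\rho(t)\Phi(t)>0$, where
$$\Phi(t):=\int_t^{t_0}(v-t)\frac{\chi(v)}{\tau(v)}\,dv .$$

At slope $t$, the three functions prescribe the sizes of the gradient, of the change of slope, and of the step.

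**Proposition 3.1** *For every profile there are a planar orbit with slopes $\theta_k\in\ ]0,t_0]$ tending to $0$, points $x_k$, and numbers $f_k\downarrow0$ that satisfy (a) and (c) of Proposition 2.3. Moreover, writing $\rho_k=\rho(\theta_k)$, and similarly $\tau_k$ and $\chi_k$, the following assertions hold:*

(*a*) *$\theta_k-\theta_{k+3}\asymp|\theta_k-\theta_{k+1}|\asymp\tau_k\asymp\tau_{k+1}$;*

(*b*) *$r_k\asymp\rho_k$, $\|s_k\|\asymp\chi_k$, $d_k\asymp\rho_k\tau_k\chi_k$ and $\|H_k^{-1}\|\lesssim\rho_k/(\tau_k\chi_k)$;*

(*c*) *$\Gamma_{kj}\gtrsim d_k+d_j+\rho_k\tau_k\|x_j-x_k\|$ for $j\ne k$;*

(*d*) *both coordinates of $x_k$ are bounded from below, and for $0<t\le t_0$,*
$$\sup_k\langle(-t,1),x_k\rangle\lesssim1+\tau(t)\chi(t)+\Phi(t).$$

*Proof* Let $\varepsilon>0$ be small, and put
$$\xi(t):=\big(4\rho(t),\ \varepsilon\tau(t),\ \kappa\chi(t),\ \chi(t)^2/\rho(t)^2\big).$$
This is the image of $\bar\xi$ under a scaling (9). By (*ii*), $\tau$ is Lipschitz, and each of $\rho,\tau,\chi$ changes by a factor $1+O(\varepsilon)$ when $t$ changes by $O(\varepsilon\tau(t))$.

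Start with $x_0=0$, slope $\theta_0=t_0/2$ and state $\xi(\theta_0)$. At time $3m$, choose the next three controls so that the state at time $3m+3$ is $\xi(\theta_{3m})$. This is possible by induction. Indeed, the previous period changed the slope by $O(\varepsilon\tau)$, so the current and the desired state have componentwise ratios $1+O(\varepsilon)$. Lemma 3.2 and (9) then provide controls within $O(\varepsilon)$ of the periodic ones. Consequently, uniformly in $k$ and up to factors $1+O(\varepsilon)$,
$$r_k\approx\bar r_k\rho_k,\quad \theta_k-\theta_{k+1}\approx\delta_k\approx\bar\delta_k\varepsilon\tau_k,\quad l_k\approx\bar l_k\chi_k,\quad\Delta_k\approx\chi_k^2/\rho_k^2. \tag{11}$$
In particular, $\theta_k-\theta_{k+3}\approx\Theta\varepsilon\tau_k$. Since $\tau(t)\le t$, the slopes remain in $]0,t_0]$. Since $\tau$ is positive and continuous, they tend to $0$. Assertions (*a*) and (*b*) follow from (11) and (7).

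Set $f_k:=\sum_{i\ge k}\bar e_i\varepsilon\rho_i\tau_i\chi_i$. The series converges by comparison with $\int\rho\chi$, and so $d_k\to0$. For small $\varepsilon$ we have $f_k-f_{k+1}\ge d_k/2$ and $|\beta|\le c_2$. This is condition (*a*) of Proposition 2.3.

We next collect three estimates, valid for small $\varepsilon$. First, by (10), (11) and Lemma 3.1,
$$\Gamma_{kj}\ge\tfrac12\bar\Gamma_{kj}\,\varepsilon\rho_k\tau_k\chi_k,\qquad0<|j-k|\le42. \tag{12}$$
Second, adding three consecutive steps gives
$$x_{i+3}-x_i=\Lambda_i(1,\theta_i+\zeta_i),\qquad7\chi_i\le\Lambda_i\le8\chi_i,\qquad|\zeta_i|\le8\varepsilon\tau_i. \tag{13}$$
Third, every sum of 38, 39 or 40 consecutive terms $\bar\delta_j$ exceeds 21, and the slopes decrease along each residue class. Applying (11) at either end of an index interval, we obtain
$$\theta_k-\theta_i\ge20\varepsilon\max\{\tau_k,\tau_i\},\qquad i\ge k+40. \tag{14}$$
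We now fix $\varepsilon$ so that, in addition, $\varepsilon<1/8$, $r_k\ge0.6\rho_k$ and $f_i-f_{i+3}\le27\varepsilon\rho_i\tau_i\chi_i$.

By (13),
$$\Gamma_{k,i+3}-\Gamma_{ki}=r_k\Lambda_i(\theta_k-\theta_i-\zeta_i)-(f_i-f_{i+3}).$$
If $|i-k|\ge40$, then by (14) the first term has the sign of $i-k$ and modulus at least $2.5\rho_k\chi_i|\theta_k-\theta_i|$. Since $\rho_i\le\rho_k$ for $i\ge k+40$, we get
$$\begin{aligned}\Gamma_{k,i+3}-\Gamma_{ki}&\ge\rho_k\chi_i(\theta_k-\theta_i),&&i\ge k+40,\\ \Gamma_{ki}-\Gamma_{k,i+3}&\ge\rho_k\chi_i(\theta_i-\theta_k)+f_i-f_{i+3},&&i\le k-40.\end{aligned}$$
Start from (12) and add these inequalities along the residue class of $j$. By (14), each increment is $\gtrsim\rho_k\tau_k\chi_i$, and the last one is $\gtrsim d_j$. This proves (*c*).

The same estimate gives $\langle g_k,x_{i+3}-x_i\rangle\ge\rho_k\chi_i(\theta_i-\theta_k)$ for $i\le k-40$. Moreover,
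$$\chi_i(\theta_i-\theta_k)\gtrsim\int_{\theta_{i+3}}^{\theta_i}(v-\theta_k)\frac{\chi(v)}{\tau(v)}\,dv .$$
Sum over these $i$ with $i\equiv0 \pmod 3$. The remaining steps contribute $O(d_k)$ to $\langle g_k,x_k\rangle$, and the omitted parts of $\Phi(\theta_k)$ are $O(1+\tau_k\chi_k)$. Thus, for some $c>0$,
$$\langle g_k,x_k\rangle\ge c\rho_k\Phi(\theta_k)-O(\rho_k+d_k).$$
Together with $g_k\to0$, this gives condition (*c*) of Proposition 2.3.

Finally, both coordinates in (13) are positive, and
$$\langle(-t,1),x_{i+3}-x_i\rangle\le8\chi_i\max\{\theta_i-t+8\varepsilon\tau_i,0\}.$$
The terms with $\theta_i-t\ge8\varepsilon\tau_i$ have sum $\lesssim\Phi(t)$, by the same comparison with an integral. There are boundedly many indices with $|\theta_i-t|<8\varepsilon\tau_i$, and each contributes $\lesssim\tau(t)\chi(t)$. For the other indices the right-hand side vanishes. This proves (*d*). □

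## 4 Convergence Criteria

### 4.1 An Integral Test

We use the potential of Byrd and Nocedal [14], which combines the trace and the determinant considered by Powell [2]. The additional observation is that this potential limits how far the iterates can travel before the gradient becomes small.

**Theorem 4.1** *Let $K\subseteq\mathbb R^n$ be a body with $I(K)=+\infty$. Then the BFGS method succeeds on every $f\in\mathcal F$ of type $K$.*

*Proof* Suppose that $f(x_k)\downarrow\lambda>\inf f$. By (3), $\sum d_k<+\infty$. Translating $f$ and $K$ separately and dilating $K$, we may assume that $\eta:=\lambda-f(0)>0$ and
$$0\in K\subseteq S_\lambda(f)\subseteq S_{f(x_0)}(f)\subseteq AK .$$
The vector $g_N$ is normal to $S_{f(x_N)}(f)$ at $x_N$, and $\langle g_N,x_N\rangle\ge\eta$ by convexity. Lemma 2.1 yields
$$R_K\Big(\frac{\eta}{2A\|g_N\|}\Big)\le4\|x_N\|. \tag{15}$$

Put $t_k:=d_k/\|g_k\|^2$ and $\psi_k:=\operatorname{tr}B_k-\log\det B_k$. Looking at the eigenvalues, we see that $\psi_k\ge1$, $\|B_k\|\le2\psi_k$ and $\|H_k\|\le e^{\psi_k}$. Since $B_ks_k=-\alpha_kg_k$,
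$$\frac{\alpha_k}{t_k}=\frac{\|B_ks_k\|^2}{\langle s_k,B_ks_k\rangle}\le2\psi_k. \tag{16}$$
Let $L$ be a Lipschitz constant of $\nabla f$. Convexity gives $\|y_k\|^2\le L\langle y_k,s_k\rangle$, while (3) gives $\langle y_k,s_k\rangle\ge(1-c_2)d_k$. Set $M:=L-\log(1-c_2)$. Using (2), (4), and twice the inequality $\log v\le v-1$, we obtain
$$\psi_{k+1}-\psi_k\le M-\frac{\alpha_k}{t_k}+\log\alpha_k\le M-1+\log t_k\le e^Mt_k-2 .$$
Therefore
$$\psi_N+2N\le T_N:=\psi_0+e^M\sum_{k<N}t_k .$$
In particular $\sum t_k=+\infty$, so $\liminf\|g_k\|=0$. For $k<N$, (16) gives
$$\|s_k\|^2\le\|H_k\|\,\alpha_kd_k\le2T_N^2e^{T_N}d_k .$$
As $N\le T_N$, it follows that $\|x_N\|\lesssim e^{T_N}$.

Given $h\ge1$, let $N$ be the first index with $\|g_N\|\le1/h$. By (15),
$$\log R_K\Big(\frac{\eta h}{2A}\Big)\le C+e^M\sum_{k:\ \|g_k\|>1/h}\frac{d_k}{\|g_k\|^2}.$$
Multiply by $h^{-3}$ and integrate. Since $\int_{1/\|g_k\|}^{\infty}h^{-3}dh=\|g_k\|^2/2$, the integral of the right-hand side is at most $(C+e^M\sum d_k)/2$. Hence $I(K)<+\infty$, a contradiction. □

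*Remark 4.1* A unit normal $p$ to $K$ at $x$ belongs to $(K^\infty)^\circ$, so $\langle p,x\rangle\le\operatorname{dist}(x,K^\infty)$. Suppose that
$$\operatorname{dist}(x,K^\infty)\lesssim(\log\|x\|\cdot\log\log\|x\|)^{1/2}$$
for all $x\in K$ of large norm. Then $\log R_K(h)\gtrsim h^2/\log h$ for large $h$, and Theorem 4.1 applies. Thus the method can succeed even when the sublevel sets move unboundedly far from their asymptotic cone.

### 4.2 Sharpness of the Test

For a planar body $K$, call a unit vector of $\operatorname{cl}b(K)\setminus b(K)$ a *critical normal*. There are at most two, since each spans a boundary ray of a sector.

**Theorem 4.2** *Let $K\subseteq\mathbb R^2$ be a body that has at most one critical normal, or is symmetric about a line. Then the BFGS method succeeds on every $f\in\mathcal F$ of type $K$ if and only if $I(K)=+\infty$. If $I(K)<+\infty$, it fails with unit steps on some $f\in\mathcal F$ of type $K$.*

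*Proof* By Theorem 4.1, only the last assertion needs proof. Place the origin in $\operatorname{int}K$, and on the axis in the symmetric case.

Outside any neighbourhood of the critical normals, the unit vectors of $b(K)$ lie in a polyhedral subcone of $b(K)$, so $\sigma_K$ is bounded on them. As $R_K$ is finite everywhere, a critical normal $v$ exists. If there are two, the symmetry interchanges them. In both cases, for large $h$ the infimum defining $R_K(h)$ may be restricted to normals close to $v$.

Choose orthonormal coordinates with $v=(0,1)$, $b(K)\subseteq\{p_1\le0\}$, and $(-t,1)\in\operatorname{int}b(K)$ for small $t>0$. The function $\varphi(t):=\sigma_K(-t,1)$ is convex, and by lower semicontinuity it tends to $+\infty$ as $t\downarrow0$. Fix $t_0\le1$ so small that $\varphi$ is continuous and strictly decreasing on $]0,t_0]$, and dilate $K$ so that $\varphi(t_0)=1$. Define
$$\varphi(t_j)=2^j,\qquad J_j:=[t_{j+1},t_j],\qquad w_j:=t_j-t_{j+1},\qquad z_j:=2^j/w_j .$$
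By convexity, $z_j$ is nondecreasing. If $(-t,1)$ is normal to $K$ at $x$ and $t\le t_{j+1}$, then the first coordinate of $x$ belongs to $-\partial\varphi(t)$, so it is at least $z_j$. Hence $z_j\le R_K(2^{j+1})$ for large $j$, and
$$\sum_j4^{-j}\log z_j<+\infty. \tag{17}$$

We build a profile adapted to $\varphi$. With $z_{-1}:=0$, set
$$\nu_j:=\Big(1-\frac{z_{j-1}}{z_j}+2^{-j}\Big)^{1/2},\qquad m_j:=\frac1{\nu_jz_j},\qquad\mu_j:=\min\{m_{j-1},m_j\},$$
where $\mu_0:=m_0$. Then
$$1\le\frac{w_j}{m_j}\le2^{j+1},\qquad\frac1{\mu_j}\le2z_j,\qquad z_j\le\sum_{i\le j}\frac{2^{-i}w_i}{m_i^2}=\sum_{i\le j}\nu_i^2z_i\le3z_j. \tag{18}$$
For $t\in J_j$, put
$$\tau(t):=\min\{m_j,\ \mu_j+t_j-t,\ \mu_{j+1}+t-t_{j+1}\}.$$
Let $1/\rho$ be the piecewise affine interpolant of $\varphi$ at the points $t_j$, and let $\chi:=\rho/\tau$.

We have $\tau(t_j)=\mu_j\to0$ and $\tau$ is 1-Lipschitz, so $\tau(t)\le t$. On $J_j$ we have $\rho\asymp2^{-j}$ and $|\rho'|/\rho\le1/w_j\le1/\tau$. Thus (*i*) and (*ii*) of Definition 3.1 hold. Bounding $1/\tau$ by the sum of the three reciprocals, we get from (18)
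$$\int_{J_j}\rho\chi\lesssim4^{-j}\int_{J_j}\frac{dt}{\tau}\lesssim4^{-j}(2^j+\log z_{j+1}),$$
which is summable by (17).

Next, $\Phi(t)=\int_t^{t_0}Z$, where $Z(t):=\int_t^{t_0}\rho/\tau^2$. By (18), $Z\gtrsim z_j$ on the left half of $J_j$. Bounding $\tau^{-2}$ by the sum of the three squared reciprocals, we also obtain
$$Z(t)\lesssim z_j+\frac{2^{-j}}{\mu_{j+1}+t-t_{j+1}},\qquad t\in J_j .$$
Since $\log z_{j+1}\lesssim4^j$ by (17), it follows that $\int_{J_j}Z\asymp2^j$. Therefore
$$1+\Phi\asymp\varphi\asymp1/\rho, \tag{19}$$
and $(\rho,\tau,\chi)$ is a profile.

Take the orbit of Proposition 3.1. Here $d_k\asymp\rho_k^2\asymp\|g_k\|^2$, so Proposition 3.1(*c*) gives the remaining condition (*b*) of Proposition 2.3.

By Proposition 3.1(*d*) and (19), $\sup_k\langle p,x_k\rangle\lesssim\sigma_K(p)$ when $p$ is a positive multiple of $(-t,1)$ with $0<t\le t_0$. Every other $p\in b(K)$ lies in the cone generated by $(-t_0,1)$ and $(0,-1)$. On that cone, $\sup_k\langle p,x_k\rangle\lesssim\|p\|\lesssim\sigma_K(p)$. Hence $D:=AK$ contains all the balls $x_k+\mathbb B$ when $A$ is large.

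Finally, $\sigma_K(g_k)=r_k\varphi(\theta_k)\lesssim1$, so $\sigma_G$ is bounded on $K$. By (6), the function provided by Proposition 2.3 has $S_0(f)$ between two positive multiples of $K$. It is therefore of type $K$. □

**Corollary 4.1** *Let $n\ge2$, and let $\mathcal R:[1,+\infty[\ \to[1,+\infty[$ be nondecreasing. The following assertions are equivalent:*

(*a*) *the BFGS method succeeds on every $f\in\mathcal F$ of type $K$, for every body $K\subseteq\mathbb R^n$ with $R_K(h)\ge\mathcal R(h)$ for large $h$;*

(*b*) $\int_1^{+\infty}h^{-3}\log\mathcal R(h)\,dh=+\infty$.

*Proof* Theorem 4.1 shows that (*b*) implies (*a*). If the integral is finite, put $z_j:=4^j\mathcal R(2^{j+1})$, $t_j:=\sum_{i\ge j}2^i/z_i\le2$, and
$$K:=\{(z,y):\ y\le2^j+t_jz,\ \forall\,j\ge0\}.$$
Its vertices are $(z_j,2^j+t_jz_j)$, and its only critical normal is $(0,1)$. We have $R_K(h)\ge z_j$ for $h>2^j$, and $R_K(2^j/3)\le4z_j$. So $R_K(h)\ge\mathcal R(h)$ for $h>1$, and $I(K)<+\infty$. Now apply Theorem 4.2.

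For $n>2$, use $K\times\mathbb R^{n-2}$, let $f$ be independent of the new variables, and replace $H_k$ by $\operatorname{diag}(H_k,I)$. □

*Example 4.1* For $\beta\ge0$ and $z_0$ large, consider the body
$$K_\beta:=\{(z,y):\ z\ge z_0,\ 0\le y\le(\log z)^{1/2}(\log\log z)^\beta\}.$$
It has one critical normal, and $\log R_{K_\beta}(h)\asymp h^2/(\log h)^{2\beta}$ for large $h$. So the method succeeds on all $f\in\mathcal F$ of type $K_\beta$ exactly when $\beta\le1/2$.

The set $K=\{(z,y): z\ge0,\ 0\le y\le\sqrt z\}$ is the domain of the function in [1, Example 3.3]. It has $R_K(h)\asymp h^2$ for large $h$, so the method fails on some function of this type.

### 4.3 Characterizing Convergence via Second Order Asymptotic Cones

We now return to arbitrary dimension and ask what the asymptotic cones alone can guarantee. The sufficiency part below is closely related to [4, Sects. 17 and 18], where polyhedrality of the barrier cone is linked to the minimizing property of stationary sequences.

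The main work is the necessity. If $b(K)$ is closed but not polyhedral, all its planar sections are polyhedral, so the gradients cannot be kept in a plane. We therefore bend a planar orbit by transformations that preserve the BFGS recursion exactly.

**Theorem 4.3** *For a body $K\subseteq\mathbb R^n$, the following assertions are equivalent:*

(*a*) *$K^{\infty2}[u]=K^\infty+\mathbb Ru$ for all $u\in K^\infty$;*

(*b*) *the BFGS method succeeds on every $f\in\mathcal F$ whose sublevel sets $S_\lambda(f)$, $\lambda>\inf f$, have the same first and second order asymptotic cones as $K$.*

*If (a) does not hold, then the method fails with unit steps on such a function.*

*Proof* If (*a*) holds, Proposition 2.2 applies to any sublevel set $S$ as in (*b*). Then $R_S(h)=+\infty$ for large $h$, and Theorem 4.1 gives (*b*).

Suppose now that $u\in K^\infty$ and $w\in K^{\infty2}[u]\setminus(K^\infty+\mathbb Ru)$. Splitting off the lineality space, as at the end of the previous proof, we may assume that $K$ contains no line. Then $b:=b(K)$ has nonempty interior. The vectors $u,w$ are independent, and by (5) we may take them to be the first two coordinate vectors. By Proposition 2.1, every $p\in b$ satisfies
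$$p_1\le0,\qquad\text{and}\qquad p_1=0\ \Rightarrow\ p_2\le0. \tag{20}$$

*Step 1: choice of a profile.* For $t>0$ we have $u+tw\notin K^\infty$. So some $p\in\operatorname{int}b$ satisfies $p_1+tp_2>0$, and necessarily $0<-p_1/p_2<t$. Normalize such vectors for a sequence $t\downarrow0$ and interpolate them linearly. We obtain $t_0\le1$ and a continuous curve
$$P(t)=(-t,1,a(t))\in\operatorname{int}b,\qquad0<t\le t_0,\qquad a(t)\in\mathbb R^{n-2}.$$
Define
$$m(t):=\min\{t,\ (1+\|a(t)\|)^{-1},\ \operatorname{dist}(P(t),\operatorname{bd}b)\},$$
$$\omega(t):=\inf_{0<v\le t_0}\{m(v)+\max(t-v,0)\}.$$
The function $\omega$ is positive, nondecreasing and 1-Lipschitz, and $\omega\le m$.

The triple $(\rho,\tau,\chi):=(\omega^{21},\omega^2,\omega^{-21})$ is a profile. Indeed, $\rho\chi=1$, and integration over $[t,t+\omega(t)]$ gives $\Phi(t)\gtrsim\omega(t)^{-21}$ for $t\le t_0/2$. Take the planar orbit of Proposition 3.1, and write $\omega_k:=\omega(\theta_k)$. Then $\sum\omega_k^2<+\infty$, $\omega_i\lesssim\omega_k$ for $i\ge k$, and
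$$d_k\asymp\omega_k^2,\qquad\|H_k^{-1}\|\lesssim\omega_k^{40},\qquad\|x_k\|\lesssim\sum_{i<k}\omega_i^{-21}\lesssim\omega_k^{-23}.$$

*Step 2: an exact lifting.* The pairs $\hat g_k:=(g_k,0)$ and $\hat H_k:=\operatorname{diag}(H_k,I)$ form an orbit in $\mathbb R^n$, with steps $\hat s_k=(s_k,0)$.

Let $A_k:\mathbb R^2\to\mathbb R^{n-2}$ be the linear map with $A_k(-\theta_i,1)=a(\theta_i)$ for $i=k,k+1$. By Proposition 3.1(*a*), $\|A_k\|\lesssim\omega_k^{-3}$. For $k\ge1$, the map $E_k:=A_{k-1}-A_k$ satisfies $E_kg_k=0$. Put
$$W_k:=\begin{pmatrix}I&-A_k^T\\0&I\end{pmatrix},\quad X_k:=\begin{pmatrix}0&E_k^T\\0&0\end{pmatrix},\quad Y_k:=\begin{pmatrix}0&0\\-E_kH_k^{-1}&0\end{pmatrix},$$
and $Q_k:=\exp(X_k+Y_k)$. The matrix $(X_k+Y_k)\hat H_k$ is skew-symmetric, and $(X_k+Y_k)^T\hat g_k=0$. Hence
$$Q_k\hat H_kQ_k^T=\hat H_k,\qquad Q_k^T\hat g_k=\hat g_k. \tag{21}$$

We have $X_k^2=Y_k^2=0$, $\|X_k\|\lesssim\omega_k^{-3}$ and $\|Y_k\|\lesssim\omega_k^{37}$. Thus $\|(X_k+Y_k)^2\|\lesssim\omega_k^{34}$, and the exponential series gives $Q_k=I+X_k+O(\omega_k^{31})$. As $I+X_k=W_{k-1}^{-1}W_k$,
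$$U_k:=W_{k-1}Q_kW_k^{-1}=I+O(\omega_k^{25}).$$
These matrices are invertible and $\sum_{i>k}\omega_i^{25}\lesssim\omega_k^{23}$. So we may define
$$V_k:=(U_{k+1}U_{k+2}\cdots)^{-1}=I+O(\omega_k^{23}),\qquad M_k:=V_kW_k .$$
Then $M_k=M_{k-1}Q_k$. Set
$$\tilde g_k:=M_k^{-T}\hat g_k,\qquad\tilde H_k:=M_k\hat H_kM_k^T .$$
By (21), the pair $(\tilde g_{k+1},\tilde H_{k+1})$ is also the image of $(\hat g_{k+1},\hat H_{k+1})$ under the same matrix $M_k$. So (5) shows that $(\tilde g_k,\tilde H_k)$ is an orbit, with steps $\tilde s_k=M_k\hat s_k=V_k\hat s_k$. The products $\langle\tilde g_k,\tilde s_k\rangle$ and $\langle\tilde g_{k+1},\tilde s_k\rangle$ equal their planar counterparts. Keeping the numbers $f_k$, we therefore retain condition (*a*) of Proposition 2.3.

*Step 3: interpolation.* Since $\|\tilde s_k-\hat s_k\|\lesssim\omega_k^2$ is summable, the points $\tilde x_k:=\sum_{i<k}\tilde s_i$ stay within a bounded distance of $(x_k,0)$. Since $W_k^{-T}\hat g_k=r_kP(\theta_k)$,
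$$\|\tilde g_k-r_kP(\theta_k)\|\lesssim\rho_k\omega_k^{22},\qquad\|\tilde g_k\|\lesssim\omega_k^{20}.$$
By the choice of $m$, it follows that $\tilde g_k\in b$ for large $k$. Moreover,
$$|\langle\tilde g_k,\tilde x_j-\tilde x_k\rangle-\langle g_k,x_j-x_k\rangle|\lesssim\omega_k^{20}+\rho_k\omega_k^{22}\|x_j-x_k\|. \tag{22}$$
For $j=0$ the right-hand side tends to $0$, which gives condition (*c*) of Proposition 2.3. By Proposition 3.1(*c*), the error in (22) is at most $\Gamma_{kj}/2$ for large $k$ and all $j\ne k$. After discarding finitely many indices, we thus have $\tilde g_k\in b$ for all $k$, and
$$\tilde\Gamma_{kj}\gtrsim\omega_k^2+\omega_j^2\gtrsim\|\tilde g_k-\tilde g_j\|^2,\qquad j\neq k .$$
So Proposition 2.3 applies to the lifted orbit.

By (20) and Proposition 3.1(*d*), every $p\in b$ is bounded from above on $\{\tilde x_k\}$. Hence
$$D:=\operatorname{cl}\operatorname{conv}\big(K\cup\{0\}\cup\{\tilde x_k\}_k\big)+\mathbb B$$
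has barrier cone $b$. Let $f$, $G$ and the constant $a$ be given by Proposition 2.3 for this $D$.

The set $\{\sigma_G\le a\}$ is a neighbourhood of $0$, and its barrier cone is $\mathbb R_+G\subseteq b$ [10, Theorem 14.5]. When the interiors of two bodies meet, the barrier cone of their intersection is the sum of their barrier cones [10, Corollary 16.4.1]. So both outer sets in (6) have barrier cone $b$, and $b(S_0(f))=b$. By Proposition 2.1, the sublevel sets of $f$ above its minimum have the same first and second order asymptotic cones as $K$. □

*Example 4.2* The sets $K_\beta$ of Example 4.1 all have $K_\beta^\infty=\mathbb R_+(1,0)$ and $K_\beta^{\infty2}[(1,0)]=\mathbb R\times\mathbb R_+$. The half-strip $\mathbb R_+\times[0,1]$ has the same first order cone and satisfies (1). Hence first order information alone cannot separate the two cases of Theorem 4.3. Once (1) is violated, the cones no longer guarantee convergence, but the integral test may still do so.

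## 5 Conclusions

For convex functions with Lipschitz gradient, we have identified the conditions at infinity that can replace compactness in Powell's theorem. At the level of asymptotic cones, the exact condition in every dimension is $K^{\infty2}[u]=K^\infty+\mathbb Ru$. This gives the second order asymptotic cone an algorithmic meaning. At a finer level, the divergence of $\int^\infty h^{-3}\log R_K(h)\,dh$ guarantees convergence in value, and no weaker lower bound on $R_K$ does so when $n\ge2$.

For an individual equivalence class, we proved the necessity of the integral test only for the planar bodies of Theorem 4.2. An exact criterion remains open for nonsymmetric planar bodies with two critical normals, and for general bodies in dimension three or more. We expect that it must distinguish the different ways of reaching infinity along the boundary.
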